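# Convexity Saves Bits, Not Iterations: The Communication Complexity of Sign Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent finds a point with $\|\nabla f\|_1\le\varepsilon$ in $O(\kappa)$ iterations of $d$ bits each, where $\kappa=L_\infty\Delta^*/\varepsilon^2$. This guarantee is the same for convex and non-convex objectives. We determine how far it can be improved when gradients may be compressed in any way. For convex objectives, we give a deterministic parameter-free method, built on sparse sign steps, that uses $\widetilde O(\kappa)$ iterations and only $\widetilde O(d\sqrt\kappa)$ bits in total. It extends to stochastic gradients. In high dimension, we prove matching lower bounds of $\Omega(\kappa)$ iterations and $\Omega(d\sqrt\kappa)$ bits. Without convexity, we prove that $\Omega(d\kappa)$ bits are necessary, so plain sign descent is optimal up to a constant. The bit bounds cover all randomized encoders with unlimited memory, provided that the number of iterations is small relative to the dimension.

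## 1 Introduction

Training a large model across devices consumes two resources: synchronization rounds and transmitted bits. Sign-SGD (Bernstein et al., 2018) economizes on both. It sends one bit per coordinate, and under $\ell_\infty$-smoothness its iteration count does not depend on the dimension.

**Algorithm 1: Sign descent.** While $\|\nabla f(x^t)\|_1>\varepsilon$, set $x^{t+1}=x^t-\gamma\,\mathrm{sign}(\nabla f(x^t))$.

Let $L_\infty$ be the smoothness constant, let $\Delta^*$ bound the initial function gap, and put
$$\kappa=L_\infty\Delta^*/\varepsilon^2 .$$
With $\gamma=\varepsilon/L_\infty$, each step lowers $f$ by at least $\varepsilon^2/(2L_\infty)$. Algorithm 1 therefore stops within $2\kappa+1$ rounds and sends $O(d\kappa)$ bits.

Medyakov et al. (2025) showed how to avoid tuning $\gamma$ for convex objectives. They also observed that their convex guarantee is no better than the non-convex one. This raises two questions. Does convexity help at all in the geometry of sign methods? And is one bit per coordinate per iteration really needed?

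We answer both. The lower bounds in the table hold in high dimension.

| Objective | Result | Rounds | Total bits |
|---|---|---|---|
| Non-convex | Algorithm 1 | $O(\kappa)$ | $O(d\kappa)$ |
| Non-convex | **Lower bounds (Theorems 3.9, 3.10)** | $\Omega(\kappa)$ | $\Omega(d\kappa)$ |
| Convex | SOS Sign-SGD (Medyakov et al.) | $\widetilde O(\kappa)$ | $\widetilde O(d\kappa)$ |
| Convex | **BASS (Theorem 3.5)** | $\widetilde O(\kappa)$ | $\widetilde O(d\sqrt\kappa)$ |
| Convex | **Lower bounds (Theorem 3.9)** | $\Omega(\kappa)$ | $\Omega(d\sqrt\kappa)$ |

## 2 Brief Literature Review and Contributions

### 2.1 Related work

• **Sign-SGD and the $\ell_\infty$ geometry.** The ALIAS and SOS methods of Medyakov et al. (2025) adapt to $L_\infty$ and $\Delta^*$. *Both use a full sign vector at every iteration.* Tao et al. (2026) prove tight bounds for constant-stepsize Sign-SGD itself. Guzmán and Nemirovski (2015) showed that polynomial acceleration is impossible in $\ell_\infty$, and Diakonikolas and Guzmán (2020, 2024) treated randomized methods and small gradients. These bounds lose logarithmic factors *and count only oracle calls*.

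• **Acceleration with cheap steps.** Sherman (2017) and Sidford and Tian (2018) accelerate $\ell_\infty$ regression. The latter combine proximal steps with coordinate updates, and theirs is the closest precursor of our algorithm. *Both rely on the structure of that problem.* Random directions can be accelerated under Euclidean smoothness (Nesterov and Spokoiny, 2017) or for linear regression (Yue et al., 2023). *These results give no dimension-free round bound on the $\ell_\infty$-smooth class.* Sparse sign messages go back at least to Strom (2015).

• **Communication lower bounds.** For smooth problems with exact gradients, counting arguments give bounds of order $d\log(1/\varepsilon)$ per link (Tsitsiklis and Luo, 1987; Alistarh and Korhonen, 2020; Lin et al., 2020). Bounds that multiply the dimension by an iteration count are known in other models:

- noisy oracles (Mayekar and Tyagi, 2020; Acharya et al., 2021);
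- restricted binary queries to non-smooth functions (Basu et al., 2025);
- function-value queries (Dorn et al., 2026);
- prescribed or worst-case compressors (Huang et al., 2022; He et al., 2023; Tyurin, 2026).

The last group is closest to our lower bounds. *It does not let the method design an arbitrary encoder.* Tyurin (2026) lists that extension as open in a decentralized model.

• **Techniques that we borrow.** Our outer iteration is the contracting proximal scheme of Doikov and Nesterov (2020), with an extragradient correction in the manner of Monteiro and Svaiter (2013). Its cost accounting resembles conditional gradient sliding (Lan and Zhou, 2016). Shrinking boxes play the role of recursive regularization (Allen-Zhu, 2018). We certify progress with the inner product used by ALIAS, and we initialize by bisection on an exponent, as in Carmon and Hinder (2022).

Our convex hard instances build on Guzmán and Nemirovski (2015) and on the spiked quadratics of Simchowitz (2018). The non-convex one builds on the hidden chains of Carmon et al. (2020). We also use Gaussian conditioning, as in Celentano et al. (2020), and the method of mixtures, as in Abbasi-Yadkori et al. (2011).

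### 2.2 Contributions

• **Acceleration in bits.** On every convex $\ell_\infty$-smooth function, our method improves the communication bound of sign descent by a factor $\sqrt\kappa$ and keeps its round bound, both up to logarithms. Its only inputs are $x^0$ and $\varepsilon$.

• **Optimality for convex objectives.** Neither cost can be improved beyond logarithms. The key step shows that, on a suitable quadratic, a long sequence of rounds carrying a small multiple of $d$ bits achieves no more than a constant number of uncompressed rounds.

• **Optimality of sign descent without convexity.** No quantizer, sparsifier, sketch or error-feedback scheme in our model saves more than a constant factor over Algorithm 1.

## 3 Algorithms and Convergence Analysis

• **Notation.** We write $\|x\|_{\rm rms}=\|x\|_2/\sqrt d\le\|x\|_\infty$ and $Q(c,r)=\{x:\|x-c\|_\infty\le r\}$. The map $\Pi_Q$ clips each coordinate to the box $Q$. We set $\mathrm{sign}(0)=1$.

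• **Assumptions.**

**Assumption 3.1.** $\|\nabla f(x)-\nabla f(y)\|_1\le L_\infty\|x-y\|_\infty$ for all $x,y\in\mathbb R^d$.

**Assumption 3.2.** The function $f$ is convex.

**Assumption 3.3.** $f(x^0)-\inf f\le\Delta^*<\infty$.

**Definition 3.4.** In each round of a *protocol*, a server chooses a point $x$ as a function of the earlier messages. A worker observes $f(x)$ and $\nabla f(x)$. It replies with a binary string, possibly empty, that may depend on everything it has seen. At the end, the server outputs a point $\hat x$. The parties may share randomness. A *$(T,B)$-protocol* uses at most $T$ rounds and at most $B$ message bits in total.

Every iterate is determined by the messages and the shared randomness. Any replica of the model can therefore follow the run by receiving the same bits.

### 3.1 Exact gradients setting

The method rests on a dichotomy. If a gradient is spread over many coordinates, it is expensive to send, but its $\ell_1$ and Euclidean norms are comparable after scaling, and momentum helps. If it is concentrated, momentum need not help, but the message is short.

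Algorithm 2 exploits both cases to minimize $f$ over a box. Its $n$-th outer step approximately minimizes
$$\Phi_n(y)=\frac1{\alpha^2}f\big((1-\alpha)x^{n-1}+\alpha y\big)+\frac L2\|y-z^{n-1}\|_{\rm rms}^2,\qquad \alpha=\frac2{n+1}.$$
Here $L$ is a guess for $L_\infty$. We write $g(x)$ for the gradient available to the worker, so $g=\nabla f$ in this subsection.

**Algorithm 2: Box$(c,r,L,N)$**

Set $Q=Q(c,r)$, $x^0=z^0=c$, $\eta=Lr^2/N$, $J=\lceil\log_4 8N\rceil$ and $s_j=2^{1-j}r$. For $n=1,\dots,N$, start from $y=z^{n-1}$ and repeat the following round.

1. Compute $q=\frac1\alpha g\big((1-\alpha)x^{n-1}+\alpha y\big)+\frac Ld(y-z^{n-1})$.
2. If $y$ came from $y^-$ by a sign step with values $\theta,D$, check that $\langle q,y^--y\rangle\ge\theta D/4$. If the check fails, **abort**.
3. Compute $w=\Pi_Q(y-\frac dLq)$, $h_i=q_i(y_i-w_i)$ and $H=\sum_ih_i$.
4. If $H\le\eta$, **send** a point $z^n$ of the grid $c+\frac rN\mathbb Z^d$ nearest to $w$. Set $x^n=(1-\alpha)x^{n-1}+\alpha y$ and go to the next $n$.
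5. Otherwise, form the sets
$$S_0=\{i:h_i>Ls_1^2/d\},\qquad S_j=\{i:Ls_{j+1}^2/d<h_i\le Ls_j^2/d\}\quad(1\le j<J).$$
Choose $j$ to maximize $D=\sum_{i\in S_j}h_i$. Let $\theta$ be the largest integer power of two not exceeding $\min\{1,D/(4Ls_j^2)\}$, and let $\gamma=\theta s_j$.
6. **Send** $S_j$, the signs of $q$ on $S_j$, and $\gamma$. Take the *sign step* $y\leftarrow\Pi_Q\big(y-\gamma\,\mathrm{sign}(q)\odot\mathbf 1_{S_j}\big)$.

Return $x^N$.

Algorithm 3, Bit-Accelerated Sparse Sign descent (BASS), converts small function error into a small gradient and searches for the unknown constants. It uses one more test. At a point $c$ with $\|g(c)\|_1>\varepsilon$, the worker sends $e=\mathrm{sign}(g(c))$. We say that **Probe$(c,r)$ passes** if $\langle g(c-re),e\rangle\ge\varepsilon/2$.

**Algorithm 3: BASS$(x^0,\varepsilon)$**

1. If $\|g(x^0)\|_1\le\varepsilon$, return $x^0$.
2. By doubling and then bisecting the exponent, find an integer power of two $R$ such that Probe$(x^0,R)$ passes and Probe$(x^0,2R)$ does not. Set $L=\varepsilon/R$.
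3. For attempts $M=0,1,2,\dots$ (throughout, $LR=2^M\varepsilon$):
   - Set $c=x^0$. For $m=M,\dots,0$, put $N_m=\lceil10(M-m+1)2^{m/2}\rceil$ and update
   $$c\leftarrow\tfrac12\big(c+\mathrm{Box}(c,\,2^m\varepsilon/L,\,L,\,N_m)\big).$$
   - If a call aborts, double $L$ and start the next attempt.
   - If $\|g(c)\|_1\le\varepsilon$, return $c$.
   - If Probe$(c,\varepsilon/(2L))$ passes, double $R$. Otherwise, double $L$.

**Theorem 3.5.** *Suppose Assumptions 3.1–3.3 hold and $\kappa\ge1$. Put $\ell=\log(2+\kappa)$ and $\ell_0=\log(2+|\log(L_\infty/\varepsilon)|)$. In every dimension $d$, Algorithm 3 returns $\hat x$ with $\|\nabla f(\hat x)\|_1\le\varepsilon$ after*
$$O(\kappa\,\ell^2+\ell_0)\ \text{ rounds}\qquad\text{and}\qquad O(d\sqrt\kappa\,\ell^3+\ell_0)\ \text{ bits}.$$

**Remark 3.6.** Algorithm 2 with $L=L_\infty$ also gives a function-value result. It reaches error $\epsilon\le L_\infty r^2$ on $Q(c,r)$ with $\widetilde O(L_\infty r^2/\epsilon)$ rounds and $\widetilde O(d\sqrt{L_\infty r^2/\epsilon})$ bits (Lemmas B.2 and B.3).

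**Discussion of the results.** The bit count includes indices, stepsizes and control flags. No real number is sent, and no logarithm depends on $d$. The method uses no function values, stores a constant number of vectors, and computes each update coordinatewise. The double-logarithmic term $\ell_0$ pays for finding the unit of length.

### 3.2 Stochastic gradients setting

**Assumption 3.7.** At any $x$, the worker can draw independent unbiased estimates of $\nabla f(x)$ whose $i$-th coordinate has variance at most $\sigma_i^2$.

**Theorem 3.8.** *Suppose Assumptions 3.1–3.3 and 3.7 hold, $\kappa\ge1$ and $p\in(0,1)$. The worker can form $g$ from mini-batches so that the following holds with probability at least $1-p$. Algorithm 3 returns $\hat x$ with $\|\nabla f(\hat x)\|_1\le2\varepsilon$, obeys the bounds of Theorem 3.5, and uses $\widetilde O(1+\|\sigma\|_1^2/\varepsilon^2)$ samples per round.*

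**Discussion of the results.** Up to logarithms, this is the batch size in the standard analysis of Sign-SGD. The saving in bits therefore needs essentially no extra samples. Setting the batch size requires a bound on $\|\sigma\|_1$, but $L_\infty$ and $\Delta^*$ remain unknown.

### 3.3 Lower bounds

A protocol *solves* a class if, for every $f$ in it, $\|\nabla f(\hat x)\|_1\le\varepsilon$ with probability at least $1/2$. It may know $L_\infty$ and $\Delta^*$. In the next two theorems, $c,\kappa_0>0$ are absolute constants, $\kappa\ge\kappa_0$, and $d$ exceeds a threshold $d_0(\kappa)$.

**Theorem 3.9.** *Suppose a $(T,B)$-protocol solves the class given by Assumptions 3.1–3.3. Then:*

*(a) $T\ge c\kappa$.*

*(b) If $T\le cd/\kappa$, then $B\ge cd\sqrt\kappa$. This holds already for convex quadratics.*

**Theorem 3.10.** *Suppose a $(T,B)$-protocol solves the class given by Assumptions 3.1 and 3.3. If $T\le cd$, then $B\ge cd\kappa$.*

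**Discussion of the results.** Some restriction on $T$ is necessary. Otherwise the server could enumerate a fine grid while the worker stays silent until it sees a small gradient. Any method with a dimension-free round bound meets the restrictions once $d$ is large. This includes Algorithms 1 and 3.

We prove both bit bounds first for Euclidean smoothness and Euclidean gradient norm, so they hold in that standard setting too.

The model requires gradients to be evaluated at points known to the server. It excludes private local iterates, with which a single worker could solve the whole problem alone.

## 4 Conclusion

In high dimension and in the geometry of sign methods, convexity leaves the optimal number of rounds at $\Theta(\kappa)$. It lowers the optimal number of bits from $\Theta(d\kappa)$ to $\widetilde\Theta(d\sqrt\kappa)$. One parameter-free method attains both convex bounds up to logarithms. We leave open the removal of these logarithms, the smallest admissible $d_0(\kappa)$, and the case of workers with different objectives.

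# Appendix

## A Additional Notation and General Inequalities

Auxiliary symbols are local to each of Sections B, C.1, C.2 and C.3. We use the following standard facts.

**(Lip)** Suppose $f$ is convex and $f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\frac L2\|h\|_\infty^2$ for all $x,h$. Then Assumption 3.1 holds with constant $L$ (Nesterov, 2018, Theorem 2.1.5).

**(Kas)** There is an absolute $c_K>0$ such that, for $n=\lfloor d/2\rfloor$, some $K\in\mathbb R^{d\times n}$ with orthonormal columns satisfies $\|Ky\|_1\ge c_K\sqrt d\,\|y\|_2$ for all $y$ (Kashin, 1977).

**(Cap)** If $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|x\|_2\le1$ and $a>0$, then $\mathbb P(\langle u,x\rangle\ge a)\le e^{-na^2/2}$ (Ball, 1997, Lemma 2.2).

**(Wig)** Let $W=(G+G^\top)/\sqrt{2n}$, where $G$ is an $n\times n$ standard Gaussian matrix. In probability, $\|W\|\to2$ and the empirical spectrum converges to the semicircle law on $[-2,2]$ (Anderson et al., 2010, Section 2.1). For $\lambda>2$, the integral of $1/(\lambda-t)$ against this law is the number $\mathsf s(\lambda)\in(0,1)$ with $\mathsf s+1/\mathsf s=\lambda$.

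**(Cnt)** Fix $\beta=1/54$. For large $n$, there are at most $e^{3\beta n}$ lists of at most $\beta n$ binary strings with total length at most $\beta n$. Indeed, adding a separator after each string gives a ternary word of length at most $2\beta n$.

## B Proofs for BASS

We treat exact and inexact gradients together. In Lemmas B.1–B.3, Assumptions 3.1 and 3.2 hold, $L>0$ is arbitrary, and every gradient used by Algorithm 2 satisfies
$$\|g(x)-\nabla f(x)\|_1\le\frac{Lr}{32JN^2}.\tag{1}$$
Write $\Phi=\Phi_n$. Since $1/\alpha\le N$, condition (1) gives
$$\|q-\nabla\Phi(y)\|_1\le\frac{\eta}{32Jr}.\tag{2}$$

The function $\Phi$ is $L$-strongly convex in $\|\cdot\|_{\rm rms}$. The point $w$ minimizes $\langle q,p-y\rangle+\frac L2\|p-y\|_{\rm rms}^2$ over $p\in Q$, and the minimum is at least $-H$. Together with (2), this gives, in every round,
$$\Phi(p)\ge\Phi(y)-H-\eta+\frac L2\|p-w\|_{\rm rms}^2\qquad\text{for all }p\in Q.\tag{3}$$

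### B.1 Minimization over a box

**Lemma B.1 (Descent lemma).** *Consider a sign step $y\to y'$ on $k=|S_j|$ coordinates. Then*
$$\theta\ge\frac{k}{32d},\qquad\theta\ge\min\Big\{1,\frac{H}{64JLr^2}\Big\}.\tag{4}$$
*If $L\ge L_\infty$, the step passes the check in Line 2. Whenever it passes, $\Phi(y)-\Phi(y')\ge\theta H/(16J)$.*

*Proof.* The coordinates outside all the sets $S_0,\dots,S_{J-1}$ contribute at most $Ls_J^2\le\eta/2<H/2$ to $H$. Hence
$$D\ge\frac H{2J},\qquad D\ge\frac{kLs_j^2}{4d}.$$
Since $\theta\ge\min\{1,D/(8Ls_j^2)\}$ and $s_j\le2r$, this proves (4).

Put $v=y-w$. Then $q_iv_i\ge0$ and $|v_i|\le d|q_i|/L$, so $h_i\ge Lv_i^2/d$. It follows that $|v_i|\le s_j$ on $S_j$ when $j\ge1$. The same holds for $j=0$, because $Q$ has side length $s_0$.

Coordinate $i$ can move by $|v_i|$ in the descent direction without leaving $Q$. So each $i\in S_j$ moves by at least $\min\{\gamma,|v_i|\}\ge\theta|v_i|$. With $u=y-y'$, we obtain
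$$\langle q,u\rangle\ge\theta D,\qquad\|u\|_\infty\le\gamma\le2\theta r.$$

Let $q'$ be the vector computed at $y'$. By (2), replacing $q$ or $q'$ with the exact gradient of $\Phi$ changes its inner product with $u$ by at most $\theta\eta/(16J)\le\theta D/8$.

If $L\ge L_\infty$, then $\Phi$ satisfies Assumption 3.1 with constant $2L$. The choice of $\theta$ gives $2L\gamma^2\le\theta D/2$. Therefore
$$\langle q',u\rangle\ge\theta D-\theta D/4-2L\gamma^2\ge\theta D/4.$$

Whenever the check passes, convexity gives
$$\Phi(y)-\Phi(y')\ge\langle\nabla\Phi(y'),u\rangle\ge\theta D/8\ge\theta H/(16J).\qquad\blacksquare$$

The two bounds in (4) let the same decrease pay for both the length of the message and the round.

**Lemma B.2 (Cost).** *Let $\Gamma=\max_Q\|\nabla f\|_1$ and $\bar\ell=\log(2+N+\Gamma/(Lr))$. Whether or not it aborts, Algorithm 2 uses $O(N^2\bar\ell^2)$ rounds and $O(dN\bar\ell^3)$ bits.*

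*Proof.* Fix an outer step and put $E=\Phi(y)-\min_Q\Phi+\eta$. We always have $E\ge\eta$. Initially $\|\nabla\Phi(y)\|_1\le N\Gamma$, so $E\le\eta+2rN\Gamma$ and $\log(E/\eta)=O(\bar\ell)$. Also $J=O(\bar\ell)$.

Before a sign step, (3) gives $E\le H+2\eta\le3H$. By Lemma B.1, a step that passes its check produces a new value
$$E'\le E\Big(1-\frac\theta{48J}\Big).$$
Hence $\sum\theta=O(\bar\ell^2)$ over these steps. At most one further step fails its check.

**Step 1: rounds.** There are $O(\bar\ell^2)$ steps with $\theta=1$. If $\theta<1$, then (4) gives $\theta\ge E/(192JLr^2)$. For a passing step, this implies
$$\frac1{E'}-\frac1E\ge\frac{\theta}{48JE}\ge\frac1{9216J^2Lr^2}.$$
Since $1/E\le1/\eta=N/(Lr^2)$, there are $O(J^2N)$ such steps. The outer step therefore takes $O(N\bar\ell^2)$ rounds.

**Step 2: bits.** By (4), $\sum k\le32d\sum\theta=O(d\bar\ell^2)$.

Also $\theta\ge1/(64JN)$, so $\gamma=2r\cdot2^{-i}$ for an integer $0\le i=O(\bar\ell)$. Encoding $i$, $k$, the subset and its signs takes $O(\bar\ell+k+k\log(d/k))$ bits with a prefix code. Since $k\log(d/k)\le k\log N+d/N$, this is $O(k\bar\ell+d/N)$.

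Summing over the $O(N\bar\ell^2)$ rounds gives $O(d\bar\ell^3)$ bits. The grid point in Line 4 adds $d\lceil\log_2(2N+1)\rceil$ bits. Finally, there are at most $N$ outer steps. $\blacksquare$

**Lemma B.3 (Accuracy).** *If Algorithm 2 does not abort, then $x^N\in Q$ and $f(x^N)-\min_Qf\le14Lr^2/N^2$.*

*Proof.* All iterates lie in $Q$, because the grid contains the endpoints of each side. Let $p$ minimize $f$ over $Q$, and put $e_n=f(x^n)-f(p)\ge0$.

Apply (3) in the last round of outer step $n$, where $H\le\eta$. Bound $\Phi(y)$ below by $f(x^n)/\alpha^2$, and bound $\Phi(p)$ above using convexity of $f$. This gives
$$\frac{(n+1)^2}4e_n+\frac L2\|p-w\|_{\rm rms}^2\le\frac{n^2-1}4e_{n-1}+\frac L2\|p-z^{n-1}\|_{\rm rms}^2+2\eta.$$
Since $\|z^n-w\|_\infty\le r/(2N)$, replacing $w$ with $z^n$ raises the left side by at most $\frac L2\cdot\frac r{2N}\cdot4r=\eta$. Summing over $n$ yields
$$\frac{(N+1)^2}4e_N\le\frac{Lr^2}2+3N\eta=\frac72Lr^2.\qquad\blacksquare$$

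### B.2 Small gradients without parameters

Define the slope of $f$ at scale $r$ by
$$\mathrm{sl}(c,r)=\frac{f(c)-\min_{Q(c,r)}f}{r}.$$

**Lemma B.4 (Halving).** *Let $x\in Q(c,r)$ satisfy $f(x)\le\min_{Q(c,r)}f+\epsilon$, and let $c'=(c+x)/2$. Then $Q(c',r/2)\subseteq Q(c,r)$ and*
$$\mathrm{sl}(c',r/2)\le\mathrm{sl}(c,r)+\epsilon/r.$$

*Proof.* The inclusion holds because $\|c'-c\|_\infty\le r/2$. Convexity gives $f(c')-\min_{Q(c,r)}f\le\frac12\big(r\,\mathrm{sl}(c,r)+\epsilon\big)$. The minimum over the smaller box is no lower. Divide by $r/2$. $\blacksquare$

**Proof of Theorem 3.5.** We allow each gradient in attempt $M$ an $\ell_1$ error of at most
$$\delta_M=\frac{c_0\varepsilon}{(M+1)^3}.$$
The initialization counts as part of attempt $0$. In a call at level $m$, we have $Lr=2^m\varepsilon$, $N_m^2\le121(M+1)^22^m$ and $J=O(M+1)$. So (1) holds for a small absolute constant $c_0\le1/8$.

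**Step 1: probes.** If Probe$(c,r)$ passes, convexity gives
$$f(c)-f(c-re)\ge r\langle\nabla f(c-re),e\rangle\ge3\varepsilon r/8.\tag{5}$$
If it does not pass, then $\varepsilon/2>\|g(c)\|_1-\varepsilon/4-L_\infty r$, and hence
$$r>\varepsilon/(4L_\infty).\tag{6}$$

A probe at $x^0$ therefore passes for $r\le\varepsilon/(4L_\infty)$ and does not pass for $r>8\Delta^*/(3\varepsilon)$. Doubling the absolute value of the exponent finds a passing radius and a larger failing one. Bisection preserves this property and needs no monotonicity. Line 2 thus takes $O(\ell_0+\ell)$ rounds and $O(d+\ell_0+\ell)$ bits. It ends with $L\le8L_\infty$ and $R\le8\Delta^*/(3\varepsilon)$.

**Step 2: the guesses stay bounded.** By Lemma B.1, an abort implies $L<L_\infty$. By (6), an unsuccessful final probe implies $L<2L_\infty$. So $L\le8L_\infty$ throughout.

Suppose an attempt has no abort. It starts with $\mathrm{sl}(x^0,R)\le\Delta^*/R$. By Lemmas B.3 and B.4, it ends with
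$$\mathrm{sl}\Big(c,\frac\varepsilon{2L}\Big)\le\frac{\Delta^*}R+\sum_{m=0}^M\frac{14\,\varepsilon}{100(M-m+1)^2}\le\frac{\Delta^*}R+\frac\varepsilon4.$$
If its final probe passes, (5) shows that this slope is at least $3\varepsilon/8$, which forces $R\le8\Delta^*/\varepsilon$. So $R\le16\Delta^*/\varepsilon$ throughout.

Consequently, every attempt has $2^M=LR/\varepsilon\le128\kappa$, and the algorithm must return. Its output has $\|g(\hat x)\|_1\le\varepsilon$.

**Step 3: total cost.** All boxes lie in $Q(x^0,R)$. One optimally scaled sign step shows that $\|\nabla f(x^0)\|_1\le\sqrt{2L_\infty\Delta^*}$. Thus
$$\Gamma\le\sqrt{2L_\infty\Delta^*}+L_\infty R=O(\kappa\varepsilon).$$
Since $Lr\ge\varepsilon$ and $N_m=O(\sqrt\kappa)$, every call has $\bar\ell=O(\ell)$.

Within attempt $M$, we have $\sum_mN_m^2=O(2^M)$ and $\sum_mN_m=O(2^{M/2})$. The final tests take two rounds and $O(d)$ bits. Apply Lemma B.2 and sum the geometric series over $M$. $\blacksquare$

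**Proof of Theorem 3.8.** A mean of $b$ samples has expected $\ell_1$ error at most $\|\sigma\|_1/\sqrt b$. For $b=1+\lceil144\|\sigma\|_1^2/\delta_M^2\rceil$, its error is at most $\delta_M/3$ with probability at least $3/4$.

In round $t\ge1$, draw $O(\log(2t/p))$ such means. By Hoeffding's inequality, more than half are this accurate, except with probability $p/(2t^2)$. Let $g$ be a mean that lies within $2\delta_M/3$ of more than half of the means. On the good event such a mean exists, and its error is at most $\delta_M$.

A union bound over $t$ shows that the preceding proof applies with probability at least $1-p$. The output then satisfies $\|\nabla f(\hat x)\|_1\le\varepsilon+\delta_M\le2\varepsilon$. $\blacksquare$

## C Proofs of the Lower Bounds

We begin with three reductions.

• **Randomness.** We construct distributions on which every deterministic protocol within the budget fails with probability $1-o(1)$. Averaging over the shared randomness then covers randomized protocols. Here $\kappa$ is fixed, $d\to\infty$, and every $o(1)$ is uniform over protocols. By truncation, we may assume that a protocol respects its budgets on every sequence of oracle answers.

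• **Scaling.** Translating $x$ and rescaling $x$ and $f$ preserves $\kappa$. It suffices to give instances whose smoothness $L'$, gap $\Delta'$ and accuracy $\varepsilon'$ satisfy $L'\Delta'/\varepsilon'^2\le\kappa$.

• **Euclidean instances.** Let $n=\lfloor d/2\rfloor$, and let $F:\mathbb R^n\to\mathbb R$ have an $L'$-Lipschitz gradient in the Euclidean norm. With $K$ from (Kas), the function $f(x)=F(K^\top x/\sqrt d)$ satisfies Assumption 3.1 with constant $L'$. It has the same gap as $F$ and is convex if $F$ is. Moreover,
$$\|\nabla f(x)\|_1\ge c_K\|\nabla F(K^\top x/\sqrt d)\|_2.$$
Euclidean lower bounds therefore transfer, with $\kappa$ changed by a constant factor.

### C.1 Rounds in the convex setting

**Proof of Theorem 3.9(a).** Take $m$ disjoint blocks of $k=\lfloor d/m\rfloor$ coordinates. Let $a_j$ have independent uniform entries $\pm1/k$ on block $j$ and zeros elsewhere. Put $a_{m+1}=0$, $\omega=1/(2m+2)$, and
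$$\psi(x)=\sqrt{1+\|x\|_{\rm rms}^2},\qquad\varphi_j(x)=\langle a_j,x\rangle+(m+2-j)\,\omega\,\psi(x).$$
With $z_+=\max\{z,0\}$ and $\chi(z)=z_+-1+e^{-z_+}$, define
$$F_{m+1}=\varphi_{m+1},\qquad F_j=\varphi_j+\chi(F_{j+1}-\varphi_j),\qquad f=F_1.$$

**Step 1: convexity and gap.** The map $(a,b)\mapsto a+\chi(b-a)$ is convex and nondecreasing in both arguments. It lies between $\max\{a,b\}-1$ and $\max\{a,b\}$, and it equals $a$ when $b\le a$. Hence $f$ is convex, $f\ge-m$ and $f(0)\le1/2$.

**Step 2: smoothness.** Put $\pi_j=\chi'(F_{j+1}-\varphi_j)\in[0,1)$. Then
$$\nabla F_j=(1-\pi_j)\nabla\varphi_j+\pi_j\nabla F_{j+1}.\tag{7}$$
Since $\|\nabla\psi\|_1\le1$, all these gradients have $\ell_1$ norm at most $3/2$.

Restrict to a line with direction $h$, where $\|h\|_\infty\le1$. On this line, $\varphi_j''\le1/2$. Also $\log(1-\pi_j)=-(F_{j+1}-\varphi_j)_+$ is $3$-Lipschitz, so $|\pi_j'|\le3(1-\pi_j)$. By backward induction, $F_j'$ is Lipschitz and, almost everywhere,
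$$F_j''=(1-\pi_j)\varphi_j''+\pi_jF_{j+1}''+\pi_j'(F_{j+1}'-\varphi_j')\le10(1-\pi_j)+\pi_jF_{j+1}''\le10.$$
By (Lip), $f$ satisfies Assumption 3.1 with constant $10$, independently of $m$.

**Step 3: one block per round.** Let $t\le m$, and suppose
$$|\langle a_j,x\rangle|<\omega\psi(x)/2\qquad\text{for all }j\ge t.\tag{8}$$
Then $\varphi_t(x)>\max_{j>t}\varphi_j(x)\ge F_{t+1}(x)$, so $F_t=\varphi_t$ near $x$. Thus $f$ agrees near $x$ with the function $f^{[t]}$ obtained by starting the recursion from $F_t=\varphi_t$. This function depends only on $a_1,\dots,a_t$.

By (7), $\nabla f(x)$ is then a convex combination of $a_1,\dots,a_t$ plus a vector of $\ell_1$ norm at most $1/2$. The supports of the $a_j$ are disjoint, so $\|\nabla f(x)\|_1\ge1/2$.

Suppose $T<m$, and count the output as a last query. Consider a simulated run in which query $t$ is answered from $f^{[t]}$. In that run, query $t$ is independent of $a_t,\dots,a_m$. Since $\psi(x)^2\ge\|x\|_2^2/d$, Hoeffding's inequality bounds the probability that some query violates (8) by
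$$2m^2\exp\Big(-\frac{\omega^2k^2}{8d}\Big)=o(1).$$
Outside this event, the simulated and real runs agree, and the output has gradient norm at least $1/2$.

With $\varepsilon'=1/4$, we have $L'\Delta'/\varepsilon'^2\le160(m+1)$. Take $m=\lfloor\kappa/160\rfloor-1$. $\blacksquare$

### C.2 Bits in the convex setting

Norms in the remaining subsections are Euclidean. Fix an integer $k\ge1$ and put $\delta=1/(200k)$. Take $W$ from (Wig) and $u,z\sim N(0,I_n)$, all independent. Define
$$A=W+\frac{uu^\top}n,\qquad b=\delta u+z,\qquad\lambda_*=1-\delta+\frac1{1-\delta},$$
$$H=\lambda_*I-A,\qquad F(x)=\tfrac12x^\top Hx-b^\top x.$$
Note that $\mathsf s(\lambda_*)=1-\delta$ and $\delta^2<\lambda_*-2\le2\delta^2$.

**Lemma C.1 (The instance).** *With probability $1-o(1)$:*

*(i) $\delta^2I\preceq H\preceq5I$.*

*(ii) Every $x$ with $\|\nabla F(x)\|\le\delta^{3/2}\sqrt n/4$ is nonzero and satisfies $\langle x,u\rangle^2/\|x\|^2\ge\delta n/7$.*

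*(iii) For a fixed polynomial $\pi$ of degree $k-1$, the point $\bar x=\pi(A)b$ satisfies $F(\bar x)-\min F\le2n/k$.*

*Proof.* All limits are in probability. Fix $\lambda>2$, and put $R=(\lambda I-W)^{-1}$ and $\mathsf s=\mathsf s(\lambda)$. By (Wig) and Chebyshev's inequality conditional on $W$,
$$\frac{u^\top Ru}n\to\mathsf s,\qquad\frac{z^\top Rz}n\to\mathsf s,\qquad\frac{u^\top Rz}n\to0.$$
The same holds for $R^2$, with $\mathsf s$ replaced by $-\mathsf s'=\mathsf s^2/(1-\mathsf s^2)$.

Since $\mathsf s<1$, we have $\lambda I-A\succ0$ with probability $1-o(1)$. Taking $\lambda=\lambda_*-\delta^2$ gives the lower bound in (i). The upper bound follows from $H\preceq\lambda_*I-W$.

The Sherman–Morrison formula gives, up to errors of norm $o(\sqrt n)$,
$$(\lambda I-A)^{-1}u=\frac{Ru}{1-\mathsf s},\qquad(\lambda I-A)^{-1}z=Rz.\tag{9}$$
At $\lambda=\lambda_*$, the minimizer $x^*=H^{-1}b$ therefore equals $R(u+z)$ up to such an error. With probability $1-o(1)$,
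$$\langle x^*,u\rangle\ge3n/4,\qquad\|x^*\|^2\le n/\delta,\qquad\|H^{-1}u\|^2\le n/\delta^3.$$
For $x$ as in (ii), write $x=x^*+H^{-1}\nabla F(x)$. Then $\langle x,u\rangle\ge n/2$ and $\|x\|\le\frac54\sqrt{n/\delta}$, which proves (ii).

For (iii), define a polynomial $p$ of degree $k$ by
$$p(5\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.$$
Put $a=2/k^2$. Then $p(0)=1$, and $p(y)^2\le\min\{1,a/y\}\le2a/(y+a)$ on $(0,5]$. The point $\bar x=H^{-1}(I-p(H))b$ has the required form, and
$$F(\bar x)-\min F=\tfrac12b^\top p(H)^2H^{-1}b\le b^\top\big(H^{-1}-(H+aI)^{-1}\big)b.$$

By (9), $b^\top(\lambda I-A)^{-1}b/n\to\mathsf s+\delta^2\mathsf s/(1-\mathsf s)$, which equals $1-\delta^2$ at $\lambda_*$. Also $(1-\mathsf s)^2=\mathsf s(\lambda-2)\le\lambda-2$. The right side above, divided by $n$, therefore has limit at most
$$1-\mathsf s(\lambda_*+a)\le\sqrt{2\delta^2+a}<2/k.\qquad\blacksquare$$

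Next we track what matrix–vector products reveal about $u$. Let $v_1,v_2,\dots$ be orthonormal vectors, each $v_t$ measurable with respect to $\mathcal G_{t-1}$, where
$$\mathcal G_t=\sigma\big(b,\ (Av_i,\langle u,v_i\rangle)_{i\le t}\big).$$
Let $V_t=\mathrm{span}(v_1,\dots,v_t)$, let $P_t$ be the projector onto $V_t^\perp$, and put
$$\rho_t=\delta^2+\frac1n\sum_{i\le t}\langle u,v_i\rangle^2,\qquad\tau_t=\frac1{1+\rho_{t-1}}-\frac1{1+\rho_t}.$$

**Lemma C.2 (Posterior).** *Given $\mathcal G_t$, the vector $u$ has law $N\big(\mu_t,P_t/(1+\rho_t)\big)$, where*
$$\mu_t-\mu_{t-1}=\frac{\nu_t\,v_t}{\sqrt{1+\rho_{t-1}}}+\xi_t.$$
*Here $\nu_t\sim N(0,1)$ given $\mathcal G_{t-1}$, and $\xi_t\sim N(0,\tau_tP_t)$ given $\mathcal G_{t-1}$ and $\langle u,v_t\rangle$.*

*Proof.* We use induction with an additional claim. Given $\mathcal G_t$, the matrix $P_tWP_t$ is independent of $u$ and is distributed as $P_tW'P_t$ for a fresh copy $W'$ of $W$. Both claims about the conditional law hold for $t=0$.

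Condition on $\mathcal G_{t-1}$. The Gaussian variable $a=\langle u,v_t\rangle$ is independent of $P_tu$. Revealing it produces the first term of the increment.

By symmetry of $A$, the component of $Av_t$ in $V_{t-1}$ is already known. The remaining new information consists of $v_t^\top Wv_t$ and
$$\sqrt n\,P_tAv_t=\frac a{\sqrt n}P_tu+\sqrt n\,P_tWv_t.$$
By orthogonal invariance, $v_t^\top Wv_t$, $P_tWv_t$, $P_tWP_t$ and $u$ are independent, and $\sqrt nP_tWv_t\sim N(0,P_t)$.

This is a Gaussian observation of $P_tu$, which raises its precision by $a^2/n$. The posterior mean moves by a centered Gaussian vector whose covariance is the drop in posterior covariance, namely $\tau_tP_t$. The matrix $P_tWP_t$ remains unobserved. $\blacksquare$

**Lemma C.3 (One phase).** *Let $t_0\le t_1\le\beta\delta^2n-1$ be stopping times. Suppose $V_{t_1}$ belongs to a $\mathcal G_{t_0}$-measurable list of at most $e^{3\beta n}$ subspaces. Then, with probability $1-o(1)$,*
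$$\rho_{t_1}\le\rho_{t_0}+9\delta^2.$$

*Proof.* Write $\eta=\delta^2$, $\rho=\rho_{t_0}$, $\rho'=\rho_{t_1}$ and $\mu=\mu_{t_0}$. All sums run over $t_0<t\le t_1$. Put $\tau=\sum\tau_t$, so that $\tau\le\min\{1,\rho'-\rho\}$. By Lemma C.2,
$$u-\mu=X+Y+Z,\qquad X=\sum\frac{\nu_tv_t}{\sqrt{1+\rho_{t-1}}},\quad Y=\sum\xi_t,\quad Z=u-\mu_{t_1}.$$

Let $E=V_{t_1}+\mathbb R\mu$, with projector $P_E$. Since $\mathrm{dist}(u,V_{t_1})\ge\mathrm{dist}(u,E)$ and $\mu\in E$,
$$(\rho'-\eta)n=\|u\|^2-\mathrm{dist}(u,V_{t_1})^2\le\|u\|^2-\|u-\mu\|^2+\|P_E(X+Y+Z)\|^2.\tag{10}$$

**Step 1: the terms without $Y$.** The quantity $\|X\|^2$ is dominated by a chi-square variable with at most $\beta\eta n$ degrees of freedom. Conditioning on $\mathcal G_{t_1}$ gives $\mathbb E\|P_EZ\|^2\le1$, because $E$ exceeds $V_{t_1}$ by at most one dimension. Given $\mathcal G_{t_0}$, the variable $(1+\rho)\|u-\mu\|^2$ is chi-square with $n-t_0$ degrees of freedom. So, with probability $1-o(1)$,
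$$\|u\|^2\le(1+\eta)n,\qquad\|u-\mu\|^2\ge(1-\eta-\rho)n,\qquad3\|X\|^2+3\|P_EZ\|^2\le\eta n.$$

**Step 2: the term $Y$.** Condition on $\mathcal G_{t_0}$. Lemma C.2 and optional stopping give, for every fixed vector $\vartheta$,
$$\mathbb E\exp\big(\langle\vartheta,Y\rangle-\tau\|\vartheta\|^2/2\big)\le1.$$
Fix one of the at most $e^{3\beta n}$ candidates $E'$ for $E$. It has dimension $r\le\beta\eta n$. Integrating over $\vartheta\sim N(0,\eta^{-1}P_{E'})$ yields
$$\mathbb E\left[\Big(1+\frac\tau\eta\Big)^{-r/2}\exp\frac{\|P_{E'}Y\|^2}{2(\tau+\eta)}\right]\le1.$$
Apply Markov's inequality at level $e^{4\beta n}$ and take a union bound over the candidates. With probability at least $1-e^{-\beta n}$, the realized subspace satisfies
$$\|P_EY\|^2\le(\tau+\eta)\big(8\beta n+\beta\eta n\log(1+1/\eta)\big)\le9\beta n(\tau+\eta)=\frac{n(\tau+\eta)}6.$$

**Step 3: conclusion.** Substituting these bounds into (10) gives
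$$\rho'-\eta\le\rho+3\eta+\tfrac12(\rho'-\rho+\eta).$$
This rearranges to $\rho'-\rho\le9\eta$. $\blacksquare$

**Proof of Theorem 3.9(b).** Start the protocol at $\bar x$. By Lemma C.1, we may use
$$L'=5,\qquad\Delta'=2n/k,\qquad\varepsilon'=\delta^{3/2}\sqrt n/4.$$
Then $L'\Delta'/\varepsilon'^2=O(k^2)$, so $k$ can be chosen of order $\sqrt\kappa$. For small $c$ and large $d$, the hypothesis on $T$ gives $T+k\le\beta\delta^2n-1$. Suppose that $B\le\beta nk$.

List the $k-1$ vectors $b,Ab,\dots,A^{k-2}b$, then the query points, and finally the output. Orthonormalize them in this order to obtain the $v_t$. If a vector already lies in the current span, choose a new orthogonal unit vector by a fixed rule depending only on the earlier $v_i$.

The point $\bar x$ is $\mathcal G_{k-1}$-measurable. The oracle answer and the message at position $t$ are $\mathcal G_t$-measurable. Hence each $v_t$ is $\mathcal G_{t-1}$-measurable, as required.

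Divide the list into phases. Each of the first $k-1$ vectors is a phase by itself. After that, end a phase as soon as its messages total more than $\beta n$ bits. The last phase ends with the output. There are at most $2k$ phases.

Within a phase, all messages except the last total at most $\beta n$ bits. Together with $\mathcal G_{t_0}$, these messages determine every query of the phase, and hence $V_{t_1}$. By (Cnt), Lemma C.3 applies to every phase.

With probability $1-o(1)$, the squared norm of the projection of $u$ onto the final span is therefore at most
$$18k\delta^2n=0.09\,\delta n<\delta n/7.$$
The output lies in this span, so it misses the accuracy $\varepsilon'$ by Lemma C.1(ii). A successful protocol must thus have $B>\beta nk=\Omega(d\sqrt\kappa)$. $\blacksquare$

### C.3 Bits in the non-convex setting

We build a chain of hidden directions. The worker sees the next direction only when the server comes within a small constant distance of the current point of the chain.

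Let $U=(u_1,\dots,u_m)$ be a uniformly random orthonormal system in $\mathbb R^n$. Put $p_0=0$ and $p_t=u_1+\dots+u_t$. Fix the following scalar functions:

- $\omega(0)=0$ and $\omega'(y)=\min\{2y_+,1\}$;
- $\Psi$ is smooth, equals $0$ for $y\le1/4$, and equals $1$ for $y\ge3/4$;
- $\Lambda$ is smooth, equals $-y$ for $|y|\le1/4$, and vanishes for $|y|\ge3/4$;
- $\zeta$ is smooth, equals $1$ for $y\le1/8$, and vanishes for $y\ge1/4$.

Define
$$G(y)=\sum_{s=1}^m\omega(y_s)-\lambda\sum_{s=1}^{m-1}\Lambda(y_s)\Psi(y_{s+1}),\qquad\Theta(x)=\sum_{t=0}^{m-1}\zeta(\|x-p_t\|)\,\langle x-p_t,u_{t+1}\rangle.$$
Choose an absolute $\lambda\in(0,1/8]$ so that every partial derivative of the second term of $G$ is at most $1/8$ in absolute value. Then $\|\nabla G\|_\infty\le2$. Each coordinate interacts only with its neighbors, so $\nabla G$ has an absolute Lipschitz constant.

The summands of $\Theta$ have disjoint supports. Hence $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|$ are bounded by an absolute constant $C_1\ge1$. Put $\nu=\lambda/(2C_1)$ and $\psi(x)=\sqrt{1+\|x\|^2}$. The instance is
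$$F(x)=\tfrac12\|x\|^2-G\big(U^\top x-w\psi(x)\mathbf 1\big)-\nu\,\Theta(x),\qquad w=c_1/m,$$
where $c_1\in(0,1/4]$ is a small absolute constant.

**Lemma C.4 (The chain).** *The gradient of $F$ has an absolute Lipschitz constant, and $F(0)-\inf F\le13m$. If $\|\nabla F(x)\|\le\nu/2$, then $\|x-p_m\|<1/8$.*

*Proof.* The first claim follows from the chain rule, since $\|\nabla\psi\|,\|\nabla^2\psi\|\le1$ and $w\|\nabla G\|_1\le2$. The function $F-\frac12\|\cdot\|^2$ is $5\sqrt m$-Lipschitz. This gives the bound on the gap. It also shows that $\|\nabla F(x)\|\le\nu/2$ forces $\|x\|\le6\sqrt m$.

Let $F_0(x)=\frac12\|x\|^2-G(U^\top x)$ and $F_1=F_0-\nu\Theta$. On the ball $\|x\|\le6\sqrt m$, we have $\|\nabla F-\nabla F_1\|=O(wm)$, which is less than $\nu/2$ for small $c_1$. So the point $x$ in the statement satisfies
$$\|\nabla F_1(x)\|<\nu,\qquad\|\nabla F_0(x)\|<\nu+\nu C_1\le\lambda.$$

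Put $y=U^\top x$. The number $y_s-\omega'(y_s)$ has absolute value $\mathrm{dist}(y_s,\{0,1\})$, and it is nonpositive when $y_s\le1$. Hence every $y_s$ lies at distance less than $1/4$ from some $e_s\in\{0,1\}$. With $e_{m+1}=0$, it follows that
$$\langle\nabla F_0(x),u_s\rangle=y_s-\omega'(y_s)-\lambda(1-e_s)e_{s+1}.$$

A pair $(e_s,e_{s+1})=(0,1)$ would make this at most $-\lambda$, which is impossible. So $e$ consists of $t$ ones followed by zeros, and
$$\|x-p_t\|=\|\nabla F_0(x)\|<1/8.$$
If $t<m$, then $\nabla\Theta(x)=u_{t+1}$, and so $\langle\nabla F_1(x),u_{t+1}\rangle\le-\nu$. This contradicts $\|\nabla F_1(x)\|<\nu$. Therefore $t=m$. $\blacksquare$

**Proof of Theorem 3.10.** By Lemma C.4, we may take $m$ of order $\kappa$. Count the output as a last query. For small $c$, we have $T+1\le\beta n$.

**Step 1: hidden directions.** Let $F^{[t]}$ be the same construction using only $u_1,\dots,u_t$, with $w$ unchanged. Suppose
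$$\langle x,u_s\rangle<w\psi(x)\qquad\text{for all }s>t.\tag{11}$$
Then $\|x-p_s\|>1/4$ for every $s>t$. Otherwise we would have $\langle x,u_s\rangle\ge3/4$, while $w\psi(x)\le2w\sqrt m\le1/2$. If also $\|x-p_t\|>1/4$, then $F=F^{[t]}$ near $x$.

Simulate the protocol with a counter $t$, initially $1$. If a query satisfies $\|x-p_t\|\le1/4$, *stage $t$ ends*: increase the counter, or stop if $t=m$. Then answer the query from $F^{[t]}$, using the current counter.

A query arriving with counter $t$ is determined by $u_1,\dots,u_t$. By (Cap), all queries satisfy (11), except with probability
$$m(T+1)e^{-(n-m)w^2/2}=o(1).$$
Outside this event, the simulation agrees with the real run until it stops. By Lemma C.4, a successful output lies within $1/8$ of $p_m$. So success requires all $m$ stages to end.

**Step 2: each stage costs $\beta n$ bits.** Assign to stage $t$ the messages sent in response to answers from $F^{[t]}$. Condition on $u_1,\dots,u_{t-1}$, which determine all earlier messages.

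Suppose the stage ends after at most $\beta n$ bits. By (Cnt), the query that ends it belongs to a fixed set of at most $e^{3\beta n}$ points. For a fixed $x$, the event $\|x-p_{t-1}-u_t\|\le1/4$ implies
$$\Big\langle u_t,\frac{x-p_{t-1}}{\|x-p_{t-1}\|}\Big\rangle\ge\frac35.$$
By (Cap), this has probability at most $e^{-0.18(n-m)}$.

Since $3\beta<0.18$, a union bound shows that, with probability $1-o(1)$, every stage that ends uses more than $\beta n$ bits. A successful protocol therefore has $B>\beta nm=\Omega(d\kappa)$. $\blacksquare$
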